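# Fundamental Limits of Stochastic Shared-Cache Networks with Moving Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $K=\Theta(\Lambda)$ users are associated at random to $\Lambda$ shared caches of fixed normalized size $\gamma$, the coded caching delay is known to grow as $\log\Lambda/\log\log\Lambda$. This law assumes that the association stays frozen during delivery. We determine what happens when it does not. The cells form a torus, and the users perform independent bounded-step random walks with handover rate $\nu$, downloading at no cost from each cache they visit. For $\nu=o(\log\Lambda)$, the optimal average delay over all schemes is
$$\Theta\left(\frac{\log\Lambda}{\log\log\Lambda+\sqrt{\nu\log\Lambda}}\right).$$
Under uncoded placement we find the exact leading constant, and attain it without knowledge of future handovers. For fixed $\nu>0$ this delay is asymptotic to $\sqrt{\kappa\ln\Lambda/\nu}$, where $\kappa$ solves a min–max problem involving Dirichlet eigenvalues. For the simple walk on square or hexagonal cells, $\kappa=(1-\gamma)/\gamma$. For the simple walk on a road, $\kappa\sim1/(2\pi^2\gamma^2)$ as $\gamma\to0$, and the Maddah-Ali–Niesen placement is then more than 1.6 times slower than the optimum. Still under uncoded placement, the first-order gain at fixed $\nu$ vanishes if the transmitter does not track the users. It shrinks to a constant factor if dwell times have power-law tails.

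## I. Introduction

Storage at the edge of a wireless network can take the place of bandwidth. Coded caching, introduced by Maddah-Ali and Niesen [1], makes this exchange very efficient. If each receiver stores a fixed fraction of the library, then a broadcast of bounded duration serves any number of receivers.

### A. Shared caches and random association

In a heterogeneous network the caches belong to helper nodes, and all users in a cell share one cache. Parrinello, Ünsal and Elia [3] found the optimal delay under uncoded placement for every profile of cell populations. Random populations appear in the work of Jin, Cui, Liu and Caire [4], and their cost was determined by Malik, Serbetci, Parrinello and Elia [2]. With $K=\Theta(\Lambda)$ users thrown uniformly into $\Lambda$ cells, the most crowded cells raise the average delay from $\Theta(1)$ to $\Theta(\log\Lambda/\log\log\Lambda)$. Balancing the load among a fixed number of neighboring helpers leaves this order unchanged [2]. Later work adapts the cache sizes to non-uniform population statistics [5].

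In these works the association is drawn once and then held fixed. Yet the association comes from the positions of mobile users, and the resulting delay is unbounded. In a large network the users therefore have time to move. We ask: *what does random association cost when it keeps changing during delivery?*

At each instant our network has exactly the population statistics of [2]. Crowded cells are always present, but each particular crowd disperses.

### B. Mobility in cache-aided networks

Mobility is known to increase network capacity [6], to balance server loads [7], and to let a user collect a file from several helpers [8]. The closest work on coded delivery is by Ozfatura and Gündüz [9]. Their main analysis assumes that each user visits a prescribed number of distinct cells per session, and uses this to reduce subpacketization and load. It builds on the multi-access model of Hachem, Karamchandani and Diggavi [10]. In our setting the delay is set by rare groups of users who fail to move far, an event that this assumption excludes.

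### C. Setting and problem statement

A transmitter holds $N\ge K$ files of $F$ bits and broadcasts $F$ bits per unit time to $K$ users. The scheme may choose $F$. The cells are the points of the torus $(\mathbb Z/n\mathbb Z)^D$, so $\Lambda=n^D$. The dimension $D$ and the cache size $\gamma\in(0,1)$ are fixed, and $n\to\infty$.

***Placement phase:*** Each helper stores at most $\gamma NF$ bits, chosen before positions and requests are known. The placement is *uncoded* if these are bits of the files.

***User-to-cache association:*** Users behave independently. Each starts in a uniformly random cell. At the times of a Poisson process of rate $\nu\ge0$, it moves by independent steps drawn from a fixed law $p$ with finite support in $\mathbb Z^D\setminus\{0\}$. The rate $\nu$ may depend on $\Lambda$, and $\nu=0$ is the model of [2].

As in [2], a user downloads from its current helper at no cost. It may keep what it downloads. At time $s$, user $k$ thus knows the caches in the set $A_k(s)$ of cells it has visited. Theorem 2 shows that keeping whole caches does not affect the order of the delay.

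***Delivery phase:*** At time 0 each user requests one file. The transmitter is *clairvoyant* if it knows all trajectories in advance, *causal* if it knows them up to the present, and *blind* if it knows only the initial cells. Requests and scheduling decisions are communicated for free.

### D. Metric of interest

For given trajectories and request vector $\mathbf d$, let $T(\mathbf d)$ be the first time at which every user can recover its file without error. Following [2], we study
$$\overline T=E\Big[\max_{\mathbf d}T(\mathbf d)\Big].$$
We write $\overline T^*$ for its infimum over schemes with uncoded placement. Every statement about $\overline T^*$ holds for both causal and clairvoyant transmitters, because the schemes are causal and the converses allow clairvoyance.

### E. Our contribution

- In Section II we find $\overline T^*$ up to a factor $1+o(1)$, for $\nu=o(\log\Lambda)$ and a range of $K$ that includes $\Theta(\Lambda)$. We also show that coded placement cannot improve its order.
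- In Section III we evaluate the constant for planar and road networks, and identify optimal placement patterns.
- In Section IV we show that, under uncoded placement and for $K=\Theta(\Lambda)$, a blind transmitter gains nothing to first order at any fixed handover rate.
- In Section V we obtain the leading term of $\overline T^*$ for heavy-tailed dwell times and $K=\Theta(\Lambda)$.

The proofs use several known tools. The static converses come from [3], [11], [12]. The product structure of our placement is that of Yan, Cheng, Tang and Chen [13], and the shifted partition into blocks follows Hochbaum and Maass [14]. Measuring a trap by its principal eigenvalue is classical [15].

### F. Notations

We write $[q]=\{1,\dots,q\}$, and $f\sim g$ when $f/g\to1$. Throughout,
$$L=\ln\Lambda,\qquad u=\ln L+\sqrt{\nu L},\qquad w_\gamma=\frac{1-\gamma}{\gamma}.$$
The letter $A$ denotes a finite nonempty subset of $\mathbb Z^D$, which we identify with its image in the torus for large $n$.

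## II. Main Results

In this section and the next, we assume
$$\nu=o(L),\qquad |\ln(K/\Lambda)|=o(u).\tag{1}$$
The second condition always holds for $K=\Theta(\Lambda)$. For fixed $\nu>0$, it holds whenever $K$ is within a polylogarithmic factor of $\Lambda$.

### A. Characterization of the optimal average delay

Two quantities describe how troublesome a set $A$ of cells is. The first is its *escape rate*
$$\mu(A)=1-\text{spectral radius of }P_A,\qquad P_A=[\,p(y-x)\,]_{x,y\in A}.$$
This is the principal Dirichlet eigenvalue of the walk. It lies in $(0,1]$, equals 1 for a single cell, and does not increase when $A$ grows.

The second depends on the placement. A *pattern* is a random set $S\subseteq\mathbb Z^D$ with a translation-invariant law and with density $P(0\in S)\le\gamma$. It represents the helpers that store a typical bit. Put
$$g_S(A)=P(S\cap A\ne\emptyset),\qquad w_S(A)=\frac{1-g_S(A)}{g_S(A)}\in[0,\infty].$$
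The proofs show that $w_S(A)$ is the broadcast time that a user confined to $A$ costs its neighborhood.

For $\theta\in[0,1]$, define
$$\Phi(z,A)=z\big(1-\theta+\theta^2\mu(A)\,z\big),$$
$$C_\theta=\inf\big\{z>0:\ \text{some pattern }S\text{ has }w_S(A)\le\Phi(z,A)\text{ for all }A\big\}.\tag{2}$$

**Theorem 1.** *Assume (1), and suppose that $\sqrt{\nu L}/u\to\theta$. Then $0<C_\theta<\infty$, and the optimal average delay under uncoded placement satisfies*
$$\overline T^*\sim C_\theta\,\frac{\ln\Lambda}{\ln\ln\Lambda+\sqrt{\nu\ln\Lambda}}.$$

*Proof:* Appendix A gives the converse and Appendix B the scheme. ∎

**Corollary 1.** *For fixed $\nu>0$ and $|\ln(K/\Lambda)|=o(\sqrt{\ln\Lambda})$,*
$$\overline T^*\sim\sqrt{\frac{\kappa\ln\Lambda}{\nu}},\qquad\kappa=\inf_S\,\sup_A\frac{w_S(A)}{\mu(A)}.$$

*Proof:* Here $\theta=1$, so $\Phi(z,A)=\mu(A)z^2$. ∎

The square root has a simple explanation. A delay $\tau$ is forced by about $\tau/w_S(A)$ users who all stay in $A$ for time $\tau$. This has probability about $\exp(-\nu\mu(A)\tau^2/w_S(A))$, and the network offers about $\Lambda$ places where it can occur.

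A causal transmitter cannot tell which users will stay, so it risks serving those who are about to leave. Our scheme cuts the files into thin layers and lets each neighborhood advance through the layers at its own pace. This makes the uncertainty costless to first order.

### B. Scaling law for unrestricted schemes

**Theorem 2.** *Under (1), the optimal average delay over all placements, coded or not, is*
$$\Theta\left(\frac{\log\Lambda}{\log\log\Lambda+\sqrt{\nu\log\Lambda}}\right).$$
*The lower bound holds for clairvoyant transmitters. The upper bound is attained with uncoded placement, a causal transmitter, and users who store only their own file and one transmission slot of data.*

*Proof:* See Appendix C. ∎

For $K=\Theta(\Lambda)$ the balanced static delay is $\Theta(1)$, so this is also the order of the multiplicative deterioration studied in [2]. Three consequences follow.

- The static order persists only for $\nu=O\big((\log\log\Lambda)^2/\log\Lambda\big)$.
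- Any fixed $\nu>0$ gives a better order than load balancing among a fixed number of neighboring helpers.
- The deterioration remains unbounded for every $\nu=o(\log\Lambda)$.

## III. Optimal Placement in Planar and Road Networks

A large set of cells holds its users longer, but it also gives them more cached content. Which effect wins depends on the geometry.

### A. Planar networks

The *independent pattern* contains each cell independently with probability $\gamma$. It is the local limit of the placement of [1].

**Theorem 3.** *Assume (1), and suppose that no line through the origin carries more than half of the mass of $p$. Then the independent pattern attains the infimum in (2), and*
$$\overline T^*\sim\frac{2w_\gamma L}{\ln L+\sqrt{(\ln L)^2+4w_\gamma\nu L}}.\tag{3}$$
*In particular, $\kappa=(1-\gamma)/\gamma$.*

*Proof:* See Appendix D. ∎

The hypothesis covers the simple walks on square and hexagonal cells. The bottleneck is a single cell, and the converse for a single cell does not depend on where a user goes after leaving. Hence moving to an adjacent cell is as good, to first order, as jumping to a uniformly random cell. For the load balancing methods of [2], in contrast, a proximity constraint changes the order of the delay.

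### B. Road networks

The *rotation pattern* on $\mathbb Z$ is $S=\{x:(U+\gamma x)\bmod1<\gamma\}$, with $U$ uniform on $[0,1)$. Like the cyclic colorings of [9], [10], it gives consecutive helpers disjoint content for as long as possible.

**Theorem 4.** *Let $D=1$ and $p(1)+p(-1)=1$. For every $\theta$, the rotation pattern attains the infimum in (2). Moreover,*
$$\kappa=\max_{i\in\mathbb Z,\ 1\le i<1/\gamma}\ \frac{1-i\gamma}{i\gamma\left(1-2\sqrt{p(1)p(-1)}\,\cos\frac{\pi}{i+1}\right)}.\tag{4}$$

**Corollary 2.** *On the symmetric road, $p(\pm1)=1/2$, we have $\kappa\sim1/(2\pi^2\gamma^2)$ as $\gamma\to0$. For every sufficiently small fixed $\gamma$, in the regime of Corollary 1, every delivery scheme that uses the placement of [1] has $\liminf\overline T/\overline T^*>1.6$.*

For small caches, the delay thus scales as $\gamma^{-1}$ on the symmetric road and as $\gamma^{-1/2}$ in the plane. The bottleneck on the road is a stretch of about $1/(2\gamma)$ cells.

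**Corollary 3.** *Assume (1), and let $p$ be as in Theorem 3 or Theorem 4. Every scheme, with arbitrary placement, has $\overline T\ge(1/2-o(1))\overline T^*$. For fixed $\nu>0$, the factor $1/2$ improves to $1/\sqrt2$.*

*Proof:* Theorem 4 and both corollaries are proved in Appendix E. ∎

## IV. Delivery without Tracking

Moving users gather content whether or not the transmitter observes them. That alone does not improve the leading term of the delay.

**Theorem 5.** *Let $K=\Theta(\Lambda)$ and $\nu=o(\log\log\Lambda)$. With a blind transmitter and uncoded placement, the optimal average delay is asymptotic to $w_\gamma\ln\Lambda/\ln\ln\Lambda$, as it is for $\nu=0$.*

*Proof:* See Appendix F. ∎

At a fixed handover rate, knowing the past of the trajectories is therefore worth an unbounded factor. Knowing their future as well is worth only a factor $1+o(1)$.

## V. Extension to Heavy-Tailed Dwell Times

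We now allow long pauses. Fix a continuous, concave, increasing and unbounded function $H$ on $[0,\infty)$, with $H(0)=0$ and $H(s)=o(s)$. A user's successive dwell times $\Delta_1,\Delta_2,\dots$ are positive, independent of each other, and independent of its initial cell and its steps. Their laws are the same for all users and do not depend on $\Lambda$. The times $\Delta_2,\Delta_3,\dots$ are identically distributed. As $s\to\infty$, we assume
$$-\ln P(\Delta_1>s)\sim H(s),\qquad-\ln P(\Delta_2>s)\ge(1-o(1))H(s).$$
The first dwell time may have the heavier tail, as a residual lifetime often does.

**Theorem 6.** *With these dwell times, $K=\Theta(\Lambda)$, and any step law $p$ as in Section I-C, we have $\overline T^*\sim\tau_H$, where $\tau_H$ is the positive solution of*
$$\tau_H\big(\ln\ln\Lambda+H(\tau_H)\big)=w_\gamma\ln\Lambda.$$

*Proof:* See Appendix G. ∎

The geometry no longer matters. The table compares the leading terms for $K=\Theta(\Lambda)$ under uncoded placement.

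| Dwell times | Transmitter | Optimal average delay |
|---|---|---|
| Infinite (order found in [2]) | any | $w_\gamma L/\ln L$ |
| Power-law tail $s^{-\alpha}$, $\alpha>0$ | causal or clairvoyant | $w_\gamma L/((1+\alpha)\ln L)$ |
| Tail $\exp(-s^\beta)$, $0<\beta<1$ | causal or clairvoyant | $(w_\gamma L)^{1/(1+\beta)}$ |
| Exponential, fixed rate $\nu$ | causal or clairvoyant | $\sqrt{\kappa L/\nu}$ |
| Exponential, fixed rate $\nu$ | blind | $w_\gamma L/\ln L$ |

## VI. Conclusions

The cost of random association depends on how long crowds persist as well as on how large they are. For random walks on a torus we found its order for arbitrary placement, and its leading constant for uncoded placement. The constant is attained causally, and the best placement depends on the geometry of the motion.

The results are asymptotic in $\Lambda$ at fixed $\gamma$, and we have not estimated the rate of convergence. As in [1], the scheme needs a file size exponential in $\Lambda$. The exact constant under coded placement remains open, as does the case where $K/\Lambda$ is a power of $\Lambda$.

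## Appendix

In Appendices A and B, the hypotheses of Theorem 1 are in force. For fixed $z$ and $A$, and $\tau=zL/u$, they give $\tau\to\infty$, $\tau=o(L)$, and
$$\frac{\tau}{L}\big(\ln L+\nu\mu(A)\tau\big)\longrightarrow\Phi(z,A).\tag{5}$$

### A. Proof of Theorem 1: converse

We first recall two static bounds.

**Lemma 1** ([3], [11], [12]). *Consider $h$ groups of $l$ users, with $hl\le N$. Each group has one cache of at most $gNF$ bits, where $0<g<1$. Suppose that $\tau F$ broadcast bits suffice for every request vector.*

*(a) If the caches are uncoded, then $\tau\ge l\,\dfrac{h(1-g)}{1+hg}$.*

*(b) For arbitrary caches, if $g$ is fixed, $h=\lfloor1/g\rfloor$ and $N/l\to\infty$, then $\tau\ge(1-o(1))\,l\,\dfrac{1-g}{2g}$.*

*Proof:* (a) Choose distinct requests and an order of the groups uniformly at random. For each $j$, mark the bits requested by the $j$-th group that lie in none of the first $j$ caches. Given the unmarked bits and the broadcast, one can decode the groups in order. So at most $\tau F$ bits are marked.

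A bit held by $i$ caches is marked with probability $\frac lN\frac{h-i}{i+1}$. This is convex and decreasing in $i$, and the mean of $i$ over the library is at most $hg$. Jensen's inequality gives (a).

(b) By [12, Eq. (21)], a system with $h$ users, $N'\ge h(h+1)/2$ files and normalized cache size $g'$ needs delay at least $h-h(h+1)g'/2$. Bundle our files into $N'=\lfloor N/l\rfloor$ files of $lF$ bits, fix the remaining files, and regard each group as one user. Then $g'\to g$, and
$$h-\frac{h(h+1)g}{2}-\frac{1-g}{2g}=\frac{(1-hg)((h+1)g-1)}{2g}\ge0.\qquad∎$$

**Lemma 2.** *Fix $c,\epsilon\in(0,1)$. Suppose that $K=\Lambda^{1+o(1)}$ independent, identically distributed users each fall into at most one of at least $c\Lambda$ bins, and into each given bin with probability at least $a/K$. If the positive integer $l=o(L)$ satisfies $l\ln(l/a)\le(1-\epsilon)L$, then with probability $1-o(1)$ at least $\Lambda^{\epsilon/2}$ bins receive $l$ or more users.*

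*Proof:* We may replace $a$ by $\min(a,l)$. A given bin receives at least $l$ users with probability at least
$$\binom Kl\Big(\frac aK\Big)^l\Big(1-\frac aK\Big)^K\ge\Big(\frac al\Big)^le^{-2l}\ge\Lambda^{\epsilon-1-o(1)}.$$
The number of such bins therefore has mean at least $\Lambda^{\epsilon-o(1)}$. Multinomial counts are negatively associated [16], so its variance is at most its mean. Chebyshev's inequality finishes the proof. ∎

Now take any sequence of schemes with uncoded placement. Choose a library bit and a cell $x$ uniformly, and let
$$S_n=\{y\in\mathbb Z^D:\text{helper }x+y\text{ stores that bit}\}.$$
This is a pattern, and $g_{S_n}(A)$ is the average over $x$ of the fraction of the library stored in $x+A$. By compactness, every subsequence has a further subsequence along which $S_n$ converges in law to a pattern $S$. Along such a subsequence, we prove that
$$w_S(A)>\Phi(z,A)\text{ for some }A\quad\Longrightarrow\quad\liminf\ \overline T\,u/L\ge z.\tag{6}$$
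The hypothesis of (6) holds for every $0<z<C_\theta$, so this gives the converse.

Choose $g\in(g_S(A),1)$ and an integer $h$ such that
$$w':=\frac{h(1-g)}{1+hg}>\Phi(z,A).$$
Since $g_{S_n}(A)\to g_S(A)<g$, Markov's inequality shows that a fixed positive fraction of the translates of $A$ store at most a fraction $g$ of the library. Each translate meets at most $|A|^2$ translates. We can therefore select $c\Lambda$ disjoint translates with this property, for some constant $c>0$.

Let $\tau=zL/u$ and $l=\lfloor\tau/w'\rfloor+1$. A user stays in a given translate throughout $[0,\tau]$ with probability at least
$$\frac1\Lambda\mathbf 1^{\mathsf T}e^{-\nu\tau(I-P_A)}\mathbf 1\ge\frac1\Lambda e^{-\nu\mu(A)\tau},$$
because the entries of a nonnegative matrix sum to at least its spectral radius. Put $a=(K/\Lambda)e^{-\nu\mu(A)\tau}$. By (1) and (5),
$$l\ln(l/a)\le l\big(\ln L+\nu\mu(A)\tau+o(u)\big)=\Big(\frac{\Phi(z,A)}{w'}+o(1)\Big)L.$$
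Lemma 2 applies. With probability $1-o(1)$, at least $h$ selected translates each confine $l$ users throughout $[0,\tau]$.

Fix such trajectories, and regard the content of each of these translates as one cache. If every request vector were served by time $\tau$, Lemma 1(a) would give $\tau\ge lw'>\tau$. Hence $\max_{\mathbf d}T(\mathbf d)\ge\tau$ with probability $1-o(1)$, which proves (6). ∎

### B. Proof of Theorem 1: achievability

***Step 1: Walls.*** Let $r$ be the largest $\ell_\infty$ norm of a step. For $b>r$, put $B_b=[b-r]^D$. Call the sets $bv+B_b$, $v\in\mathbb Z^D$, *blocks*, and call the remaining cells the *wall*. No step joins two blocks.

Let $S^b$ be the wall shifted by a uniform vector of $[b]^D$. Its density is $1-(1-r/b)^D$, which tends to 0 as $b$ grows. If $A$ misses some shift of the wall, then $P_A$ is a direct sum of principal submatrices of $P_{B_b}$. Thus
$$g_{S^b}(A)<1\quad\Longrightarrow\quad\mu(A)\ge\mu(B_b).\tag{7}$$
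For fixed large $b$, the set $S^b$ is a pattern and $w_{S^b}$ is bounded, so (7) gives $C_\theta<\infty$. Every pattern has $w_S(\{0\})\ge w_\gamma$, so $C_\theta>0$.

***Step 2: Reduction to one block.*** Fix $z>C_\theta$. Choose $z_0<z$ and a pattern $S$ with
$$w_S(A)\le\Phi(z_0,A)\le(z_0/z)\,\Phi(z,A)\quad\text{for all }A.$$
We first free some memory. Choose $b'$ such that $S^{b'}$ has density at most $\gamma/2$. Let $S'$ have the law of $S$ with probability $1-\eta$, and the law of $S^{b'}$ with probability $\eta$. Its density is below $\gamma$. By (7), $1-g_{S^{b'}}(A)\le\Phi(z,A)/\Phi(z,B_{b'})$. Hence, for small enough $\eta>0$ and all $A$,
$$w_{S'}(A)\le w_S(A)+\frac{\eta\,(1-g_{S^{b'}}(A))}{(1-\eta)\,g_S(\{0\})}<\Phi(z,A).$$

Take $\gamma'$ strictly between the density of $S'$ and $\gamma$. Take $b$ with $1-(1-r/b)^D<\gamma-\gamma'$, and write $B=B_b$. Approximate the law of $S'\cap B$ by a law with rational probabilities, closely enough to preserve the finitely many strict inequalities involved. This gives a list $S_1,\dots,S_q\subseteq B$ in which each cell appears at most $\gamma'q$ times, and for which
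$$w(A):=\frac{q-|I(A)|}{|I(A)|}<\Phi(z,A)\quad\text{for all }A\subseteq B,\tag{8}$$
where $I(A)=\{i:S_i\cap A\ne\emptyset\}$. The function $w$ is at most $q$ and does not increase when $A$ grows.

***Step 3: Placement.*** Lay the $J=\lfloor n/b\rfloor^D$ blocks $bv+B$, $v\in\{0,\dots,\lfloor n/b\rfloor-1\}^D$, on the torus, and declare all other cells to be wall. Split each file into $\Lambda$ equal *parts*, one for each shift of this layout. Split each part into $m=(qK)^2$ *layers*, and each layer into $Q=q!$ *arrays*. An array consists of $q^J$ bits, indexed by $\mathbf i=(i_1,\dots,i_J)\in[q]^J$.

For a given part, a wall helper stores the whole part. The helper at position $x\in B$ of block $j$ stores the bits with $x\in S_{i_j}$. Each helper thus stores a fraction at most $\gamma'+1-J|B|/\Lambda$ of the library, which is below $\gamma$ for large $n$.

A user who starts in the wall, or leaves its initial block, obtains the whole part from a wall helper. Only users who are still *confined* to their initial block need the broadcast for this part.

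***Step 4: Delivery.*** Time is divided into slots of duration $1/(mQ)$. A slot carries one array for each part. We describe one part.

A *slice* for block $j$ consists of the bits of an array with a given value of $i_j$. A confined user of block $j$ with visited set $A$ knows, in every file, all slices with $i_j\in I(A)$.

In a slot, each block $j$ selects one user and $|I(A)|$ slices that this user wants. It forms an array $U_j$ by putting these slices at the positions $i_j\in I(A)$, keeping the other $J-1$ indices unchanged, and filling the rest with zeros. An idle block sets $U_j=0$. The transmitter sends
$$U_1\oplus\dots\oplus U_J.$$
For $j'\ne j$, the bit $U_{j'}(\mathbf i)$ is either zero or a library bit whose $j$-th index is $i_j$. The selected user of block $j$ knows this bit whenever $i_j\in I(A)$, so it recovers its slices.

The user lacks $Q(q-|I(A)|)$ slices of each layer. One layer therefore takes $Qw(A)$ slots, an integer, and so takes time $w(A)/m$. This holds whatever the other blocks are doing.

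Fix a block. Let $y_k(s)=w(A_k(s))$ if user $k$ is confined to this block at time $s$, and $y_k(s)=0$ otherwise. Then $Y(s)=\sum_ky_k(s)$ is non-increasing.

The block waits until $s_0=\epsilon L/u$, where $\epsilon>0$ is fixed. It starts layer $t\in\{0,\dots,m-1\}$ at time $s_t$, and delivers it to all users then confined, using their visited sets at that time. Thus
$$s_{t+1}=s_t+Y(s_t)/m.$$
This rule is causal. By time $s_m$, every user who started in the block has the whole part.

***Step 5: A pathwise bound.*** Let $R=s_m-s_0$. By the Cauchy–Schwarz inequality and the monotonicity of $Y$,
$$R^2\le\frac1m\sum_{t=0}^{m-1}Y(s_t)^2\le\frac{Y(s_0)^2}{m}+\sum_{t=1}^{m-1}Y(s_t)(s_t-s_{t-1})\le1+\int_{s_0}^{s_0+R}Y(s)\,ds.$$
Divide by $R$, and note that the average of $Y$ over $[s_0,s_0+R]$ does not increase with $R$. For every $\tau>0$ we get
$$R>\tau\quad\Longrightarrow\quad\int_{s_0}^{s_0+\tau}Y(s)\,ds>\tau^2-1.\tag{9}$$

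***Step 6: The probability of a slow block.*** Let $\tau=zL/u$. By (5) and (8), there is a fixed $\delta\in(0,1)$ such that, for large $n$ and all $A\subseteq B$,
$$w(A)\le(1-\delta)^3\,\frac\tau L\big(\ln L+\nu\mu(A)\tau\big).$$
Let $\mathcal K$ be the set of users confined to the block at time $s_0$. For $k\in\mathcal K$, let $\sigma_k$ be its exit time from the block, and put
$$\xi_k=\int_{s_0}^{\sigma_k}\nu\mu(A_k(s))\,ds,$$
with $\xi_k=0$ if $\nu=0$. Then
$$\int_{s_0}^{s_0+\tau}y_k(s)\,ds\le(1-\delta)^3\,\frac{\tau^2}{L}\,(\ln L+\xi_k).\tag{10}$$
We claim that
$$E\big[e^{(1-\delta)\xi_k}\mid k\in\mathcal K\big]=O(1),\qquad E|\mathcal K|\le L^{o(1)}.\tag{11}$$

Every eigenvalue of $I-P_A$ has real part at least $\mu(A)$. So, from any starting cell in $A\subseteq B$, the exit time $\sigma_A$ satisfies
$$P(\sigma_A>s)\le c_1e^{-(1-\delta/2)\nu\mu(A)s},$$
with $c_1$ independent of $\nu$ and $s$. For $\nu>0$ this gives $Ee^{(1-\delta)\nu\mu(A)\sigma_A}\le c_2$, for a constant $c_2\ge1$. A visited set stays constant until the user exits it, and it takes at most $|B|$ values before $\sigma_k$. The strong Markov property bounds the first expectation in (11) by $c_2^{|B|}$.

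The same tail bound gives
$$E|\mathcal K|\le c_1|B|\,(K/\Lambda)\,e^{-\nu\mu(B)s_0/2}.$$
Here $\ln(K/\Lambda)=o(u)$ and $\nu s_0=(\epsilon\theta^2+o(1))u$. If $\theta>0$, the right side tends to 0. If $\theta=0$, then $u\sim\ln L$ and the right side is at most $L^{o(1)}$. This proves (11).

Let $X=\sum_{k\in\mathcal K}(\ln L+\xi_k)$. By (9) and (10), for large $n$ the event $R>\tau$ implies $X\ge(1-\delta)^{-2}L$. The users are independent, so (11) gives
$$Ee^{(1-\delta)X}\le\exp\big(O(L^{1-\delta}E|\mathcal K|)\big)=e^{o(L)}.$$
By Markov's inequality, for large $n$,
$$P(R>\tau)\le e^{-L/(1-\delta)+o(L)}\le\Lambda^{-1-\delta}.$$

***Step 7: The average delay.*** Given the trajectories, the duration $R$ depends only on the position of the block, and there are $\Lambda$ positions. So all blocks of all parts finish by $s_0+\tau$, except with probability at most $\Lambda^{-\delta}$.

In every case $R\le q|B|V$, where $V$ is the largest initial cell population. The Chernoff bound $P(V\ge v)\le\Lambda e^{2K/\Lambda-v}$ gives $EV^2=O((K/\Lambda+L)^2)=\Lambda^{o(1)}$. By Cauchy–Schwarz, the exceptional event adds only $o(1)$ to the mean. Therefore
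$$\overline T\le(z+\epsilon)L/u+o(1).$$
Since $z>C_\theta$ and $\epsilon>0$ were arbitrary, the theorem follows. ∎

### C. Proof of Theorem 2

It suffices to treat subsequences along which $\sqrt{\nu L}/u$ converges.

For the lower bound, let $g=\gamma|A|<1$. Under any placement, every translate of $A$ stores at most $gNF$ bits. Repeat the proof of (6) with Lemma 1(b), $h=\lfloor1/g\rfloor$, and any $w'$ strictly between $\Phi(z,A)$ and $(1-g)/(2g)$. The condition $N/l\to\infty$ holds because $N\ge K=\Lambda^{1+o(1)}$. We obtain
$$\Phi(z,A)<\frac{1-\gamma|A|}{2\gamma|A|}\quad\Longrightarrow\quad\liminf\ \overline T\,u/L\ge z.\tag{12}$$
A single cell and a small $z>0$ give the required order.

For the upper bound, fix any placement from Appendix B and let $q_0=\min_{x\in B}|I(\{x\})|\ge1$. Each user keeps the bits of its own file that it finds in visited caches. If the selected user is in cell $x$ of its block at the start of a slot, place only $q_0$ wanted slices, at positions in $I(\{x\})$. At that moment the user computes the interference for this slot from its current helper. If it has already left the block, it needs nothing.

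This replaces $w(A)$ by $(q-|I(A)|)/q_0$, which is still non-increasing in $A$ and at most $q$. Condition (8) holds for a large enough constant $z$, and Steps 5–7 apply unchanged. ∎

### D. Proof of Theorem 3

We need a discrete Faber–Krahn inequality that is exact for a single cell. Its proof adapts the row-and-column argument behind Ladyzhenskaya's inequality.

**Lemma 3.** *If no line through the origin carries more than half of the mass of $p$, then $\mu(A)\ge1/|A|$ for every $A$.*

*Proof:* Let $f\ge0$ be a Perron eigenvector of $P_A$, extended by zero, with $\sum_xf(x)^2=1$. Put $E_v=\sum_x(f(x+v)-f(x))^2$. Then
$$\mu(A)=\langle f,(I-P_A)f\rangle=\tfrac12\sum_vp(v)E_v.$$

For a progression $\Gamma=x+\mathbb Zv$, let $a_\Gamma=|A\cap\Gamma|$, and let $E_\Gamma$ be the part of $E_v$ contributed by $\Gamma$. From $x\in A\cap\Gamma$, suppose that the nearest points of $\Gamma\setminus A$ on the two sides are $i$ and $j$ steps away. Then $i+j\le a_\Gamma+1\le2a_\Gamma$, and Cauchy–Schwarz gives
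$$E_\Gamma\ge f(x)^2\Big(\frac1i+\frac1j\Big)\ge\frac{2f(x)^2}{a_\Gamma}.$$

Let $v,v'$ be linearly independent, and let $\Gamma,\Gamma'$ be their progressions through $x$. Then $f(x)^2\le\frac12\sqrt{a_\Gamma E_\Gamma}\sqrt{a_{\Gamma'}E_{\Gamma'}}$. The pair $(\Gamma,\Gamma')$ determines $x$. Summing over $x$ and applying Cauchy–Schwarz again,
$$1\le\tfrac12\sqrt{|A|E_v}\sqrt{|A|E_{v'}}\le\tfrac14|A|\,(E_v+E_{v'}).$$

Let $v_0$ minimize $E_v$ over the support of $p$. If $E_{v_0}\ge2/|A|$, we are done. Otherwise, every step off the line through $v_0$ has $E_v\ge4/|A|-E_{v_0}>E_{v_0}$. These steps carry at least half of the mass, so $\sum_vp(v)E_v\ge2/|A|$. ∎

Let $z>0$ solve $\Phi(z,\{0\})=w_\gamma$. A single cell shows that $C_\theta\ge z$. For the independent pattern, Bernoulli's inequality and Lemma 3 give
$$w_S(A)=\frac1{(1+1/w_\gamma)^{|A|}-1}\le\frac{w_\gamma}{|A|}\le\mu(A)\,\Phi(z,\{0\})\le\Phi(z,A).$$
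Hence $C_\theta=z$.

The right side of (3) is the positive root of $\tau(\ln L+\nu\tau)=w_\gamma L$. It is asymptotic to $zL/u$ along every subsequence on which $\sqrt{\nu L}/u\to\theta$. Theorem 1 now gives (3). ∎

### E. Proof of Theorem 4 and Corollaries 2 and 3

For an interval of $i$ cells, $P_A$ is a tridiagonal Toeplitz matrix, and the escape rate is
$$\mu_i=1-2\sqrt{p(1)p(-1)}\,\cos\frac\pi{i+1}.$$
Every pattern has $g_S([i])\le\min(1,i\gamma)$. The rotation pattern attains this bound for all $i$, because consecutive cells correspond to adjacent arcs of length $\gamma$ for $U$.

A general $A$ is a union of maximal intervals, and $P_A$ is the corresponding direct sum. If the longest interval has $i$ cells, then $\mu(A)=\mu_i$ and $w_S(A)\le w_S([i])$. So only intervals matter in (2), and the rotation pattern is optimal. It follows that $C_\theta$ is the least $z$ for which
$$\Phi(z,[i])\ge\frac{1-i\gamma}{i\gamma}\quad\text{for all }1\le i<1/\gamma.$$
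Taking $\theta=1$ gives (4).

*Corollary 2.* On the symmetric road, $\mu_i\sim\pi^2/(2i^2)$ as $i\to\infty$. For large $i$, the term in (4) is therefore
$$(1+o(1))\,\frac{2x(1-x)}{\pi^2\gamma^2},\qquad x=i\gamma,$$
while bounded $i$ contribute $O(1/\gamma)$. Maximizing at $x=1/2$ gives $\kappa\sim1/(2\pi^2\gamma^2)$.

For the placement of [1], $S_n$ converges to the independent pattern. By (6), $\liminf(\overline T/\overline T^*)^2\ge w_S([i])/(\mu_i\kappa)$ for each $i$. Take $i=\lfloor1.6/\gamma\rfloor$. As $\gamma\to0$, this ratio tends to $4(1.6)^2/(e^{1.6}-1)$. The limit exceeds $(1.6)^2$ because $e^{1.6}<5$.

*Corollary 3.* Pass to a subsequence along which $\sqrt{\nu L}/u\to\theta$. In both geometries, some set $A$ with $\gamma|A|<1$ satisfies $\Phi(C_\theta,A)=(1-\gamma|A|)/(\gamma|A|)$. For $0<c\le1$ we have $\Phi(cz,A)\le c\,\Phi(z,A)$, and $\Phi(cz,A)=c^2\Phi(z,A)$ when $\theta=1$. Apply (12) with $z=cC_\theta$, for any $c<1/2$ in general and any $c<1/\sqrt2$ when $\theta=1$. ∎

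### F. Proof of Theorem 5

For the upper bound, ignore the motion and use Theorem 1 with $\nu=0$, where $C_0=w_\gamma$.

For the lower bound, fix $0<z<w_\gamma$ and choose $h$ with $w'=h(1-\gamma)/(1+h\gamma)>z$. Let $\tau=zL/\ln L$ and $l=\lfloor\tau/w'\rfloor+1$. Apply Lemma 2 with $a=K/\Lambda$. For some $\epsilon>0$, with probability $1-o(1)$, at least $\Lambda^{\epsilon/2}$ cells start with $l$ or more users.

Condition on such an initial association. Since the transmitter is blind, this fixes the encoder for every request vector. Form $\lfloor\Lambda^{\epsilon/2}/h\rfloor$ disjoint groups of $h$ crowded cells. By Lemma 1(a), each group contains a user who, for some request vector, cannot decode from its initial cache and the broadcast up to time $\tau$. Select one such user per group.

The selection depends only on the initial association. The selected users therefore independently make no move before time $\tau$, each with probability $e^{-\nu\tau}=\Lambda^{-o(1)}$. With probability $1-o(1)$ at least one of them stays, and then $\max_{\mathbf d}T(\mathbf d)\ge\tau$. Let $z\uparrow w_\gamma$. ∎

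### G. Proof of Theorem 6

The defining equation gives $\tau_H\to\infty$ and $\tau_H=o(L)$.

*Converse.* Fix $0<z<1$ and choose $h$ with $w'=h(1-\gamma)/(1+h\gamma)>zw_\gamma$. Let $\tau=z\tau_H$ and $l=\lfloor\tau/w'\rfloor+1$. The mean number of users who start in a given cell and have $\Delta_1>\tau$ is $a=(K/\Lambda)e^{-(1+o(1))H(\tau)}$. Hence
$$l\ln(l/a)\le(1+o(1))\,\frac{z\tau_H}{w'}\big(\ln L+H(\tau_H)\big)=\Big(\frac{zw_\gamma}{w'}+o(1)\Big)L.$$
Lemmas 2 and 1(a) give $\overline T\ge(1-o(1))z\tau_H$. Let $z\uparrow1$.

*Achievability.* Fix $z>1$. Choose a rational $\gamma'<\gamma$ with $w''=(1-\gamma')/\gamma'<zw_\gamma$, and define $\delta$ by $(1-\delta)^3=w''/(zw_\gamma)$. Use the scheme of Appendix B with $s_0=0$, with walls of density below $\gamma-\gamma'$, and with the independent pattern of density $\gamma'$ inside each block. Then $w(A)\le w''$ for all $A\subseteq B$.

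Put $\tau=z\tau_H$ and $\xi_k=H(\sigma_k)$. Concavity and monotonicity of $H$ give
$$\frac{\min(\sigma_k,\tau)}{\tau}\le\frac{\ln L+H(\sigma_k)}{\ln L+H(\tau)}.$$
Since $\tau(\ln L+H(\tau))\ge zw_\gamma L$, inequality (10) follows. Also $E|\mathcal K|=|B|K/\Lambda=O(1)$. It remains to check the moment bound in (11).

Write $\sigma_k=\Delta_1+\dots+\Delta_M$, where $M$ is the number of steps needed to leave the block. The variable $M$ is independent of the dwell times. There is $c>0$ such that $Ee^{cM}<\infty$ from every starting cell. Since $H$ is increasing and subadditive, for any threshold $\Delta>0$,
$$H(\sigma_k)\le H(\Delta M)+\sum_{i=1}^MH(\Delta_i)\,\mathbf 1\{\Delta_i>\Delta\}.$$
The tail assumptions give $Ee^{(1-\delta)H(\Delta_i)}<\infty$. By dominated convergence, we can fix $\Delta$ so large that
$$E\exp\big((1-\delta)H(\Delta_i)\mathbf 1\{\Delta_i>\Delta\}\big)\le e^{c/2}\quad\text{for all }i.$$
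As $H(s)=o(s)$, there is a constant $c'$ with $H(\Delta M)\le cM/2+c'$. Conditioning on $M$ gives
$$Ee^{(1-\delta)\xi_k}\le e^{c'}Ee^{cM}<\infty.$$
So (11) holds, and the rest of Steps 6 and 7 gives $\overline T\le z\tau_H+o(1)$. Let $z\downarrow1$. ∎

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[2] A. Malik, B. Serbetci, E. Parrinello, and P. Elia, "Fundamental limits of stochastic shared caches networks," arXiv:2005.13847.

[3] E. Parrinello, A. Ünsal, and P. Elia, "Coded caching with shared caches: Fundamental limits with uncoded prefetching," arXiv:1809.09422.

[4] S. Jin, Y. Cui, H. Liu, and G. Caire, "A new order-optimal decentralized coded caching scheme with good performance in the finite file size regime," *IEEE Trans. Commun.*, 2019.

[5] A. Malik, B. Serbetci, and P. Elia, "Stochastic coded caching with optimized shared-cache sizes and reduced subpacketization," arXiv:2112.14114.

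[6] M. Grossglauser and D. Tse, "Mobility increases the capacity of ad hoc wireless networks," *IEEE/ACM Trans. Netw.*, 2002.

[7] A. Ganesh, S. Lilienthal, D. Manjunath, A. Proutière, and F. Simatos, "Load balancing via random local search in closed and open systems," arXiv:1002.4314.

[8] K. Poularakis and L. Tassiulas, "Exploiting user mobility for wireless content delivery," arXiv:1405.6286.

[9] E. Ozfatura and D. Gündüz, "Mobility-aware coded storage and delivery," arXiv:1804.01903.

[10] J. Hachem, N. Karamchandani, and S. Diggavi, "Coded caching for multi-level popularity and access," *IEEE Trans. Inf. Theory*, 2017.

[11] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, 2020.

[12] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," arXiv:1702.04563.

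[13] Q. Yan, M. Cheng, X. Tang, and Q. Chen, "On the placement delivery array design for centralized coded caching scheme," *IEEE Trans. Inf. Theory*, 2017.

[14] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[15] M. D. Donsker and S. R. S. Varadhan, "On the number of distinct sites visited by a random walk," *Comm. Pure Appl. Math.*, 1979.

[16] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures & Algorithms*, 1998.
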